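# Dequantization of Multivariate Regression with Random Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered quantization is known to cost only a constant factor in low-rank multivariate regression and in several related problems, but this has been established one estimator at a time. We prove that, for Gaussian data, it holds for all statistical tasks at once. From $N$ quantized covariate-response pairs of total dimension $d$, a randomized map that does not know the parameters produces $n\asymp N$ new pairs. Their joint law is exponentially close in total variation to that of $n$ independent full-precision samples. Only $N\gtrsim d$ is needed, although the model has order $d^2$ parameters. We also determine the limits of all quantizers with $b$ bits per entry in high dimension. When $d\ll N\le e^{o(d)}$, the largest number of samples that can be regenerated is $((1-4^{-b})^2+o(1))N$, and one round of feedback attains it. When $N$ is below a constant multiple of $d$, not even one sample can be regenerated.

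**Index Terms:** multiresponse regression, quantization, dithering, comparison of experiments, random matrices.

## I. Introduction

Data are reduced to finitely many bits before they are stored or transmitted, and a basic question is how much statistical value this destroys. A common remedy is dithering, in which random noise is added before rounding [2]. In compressed sensing, matrix completion and covariance estimation, suitably modified estimators retain their error rates, up to constant or logarithmic factors, under dithered quantization [3]–[6].

Chen, Wang and Ng [1] established such a result for the multivariate regression model

$$y_k=\Theta_0^\top x_k+\epsilon_k,\qquad x_k\in\mathbb R^{d_1},\quad y_k\in\mathbb R^{d_2},\tag{1}$$

with $\Theta_0$ of low rank and with both covariates and responses quantized. They subtract the covariance of the quantization noise from the sample covariance, and show that the resulting nuclear-norm Lasso keeps the minimax rate. They close by asking for a treatment of one-bit data, for a general theory of quantized multiresponse regression, and for an extension to sample sizes below the dimension.

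Each result of this kind concerns one structure and one loss. A new penalty, test or confidence interval needs a new analysis. We ask instead whether the quantized data can be converted back into a somewhat smaller *full-precision sample*, without knowledge of the parameters. We call this dequantization. When it is possible, every existing procedure applies unchanged and keeps its guarantee.

We answer this question for Gaussian data of total dimension $d=d_1+d_2$. Our contributions are as follows.

- We show that noise of known covariance $D$ can be removed from a sample. If $D\preceq\alpha\Sigma$ and $n\ge C_\varepsilon d$, then $(1+\varepsilon)(1+\alpha)^2n$ samples from $\mathcal N(0,\Sigma+D)$ can be turned into $n$ samples from $\mathcal N(0,\Sigma)$. The error is exponentially small in $n$, and the factor $(1+\alpha)^2$ is optimal (Theorem 1).
- We dequantize three scalar quantizers (Theorem 2). A dithered uniform quantizer with random step uses $O(1)$ bits per entry and loses a constant factor in sample size. The one-bit quantizer loses a squared logarithm. The quantizer of [1] loses a constant factor if its step is smaller than the data scale by the square root of a logarithm.
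- We find the optimal exchange rate between bits and samples over all quantizers, and show that $N\gtrsim d$ is necessary (Theorem 3). For example, a sample stored with one bit per entry is asymptotically worth $9/16$ of a full-precision sample.

### A. Related works

Besides [1], quantized covariates are treated in [6] and, with one-bit quantizers, in [7]. These works analyse particular estimators. That randomized quantizers can have exactly Gaussian error is known [8]–[10]. This reduces dequantization to the removal of Gaussian noise, which is the main problem solved here.

Measuring information in numbers of observations goes back to Le Cam [11]. In high dimension, the standard conversions need many samples. Sampling from a fitted Gaussian law gives a Kullback–Leibler bound of order $nd^2/N$. The Gaussian approximation of Wishart matrices requires $n\gg d^3$ [12]. The reductions of [13], [14] reach smaller sample sizes, but only for rank-one spiked models. Sample amplification [15] changes the sample size and leaves the population law fixed. We know of no earlier method that removes noise for general $\Sigma$ when $N$ is proportional to $d$.

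Our proof borrows several ideas. Signed kernels are used for reductions in [16], and the reverse heat flow is used, for short times, in [17]. The identity (10) below is an instance of Desrosiers' duality [18]; see also [19, Eq. (5.9)]. The soft spectral edge comes from [20], [21]. Theorem 3 uses channel simulation by rejection sampling [22] and the Fisher information method of [23]. The function $(1-4^{-b})^2$ also governs quantized matrix multiplication [24]. The main new ingredients are a positivity theorem for a matrix backward heat flow (Lemma 2) and a differential identity that turns it into a total variation bound.

### B. Outline

Section II collects preliminaries. Section III constructs and analyses the dequantization map. Section IV treats arbitrary quantizers, and Section V concludes. Deferred proofs are in the Appendix.

## II. Preliminaries

**(Notation).** We write $\mathcal N^n_\Sigma$ for the law of an $n\times d$ matrix with independent $\mathcal N(0,\Sigma)$ rows, and $\gamma_s$ for the density of $\mathcal N(0,s)$. The letter $G$ denotes a standard Gaussian matrix independent of everything else. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Delta$ for the Laplacian, and $\mathscr U$ for the uniform law. A kernel is a randomized map; it cannot increase the total variation distance $\mathrm{TV}$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between lines.

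### A. High-dimensional probability

We use the following standard facts.

**(P1)** [25] If $G$ is $N\times d$ with $N\ge d$, its singular values lie within $\sqrt d+\tau$ of $\sqrt N$ with probability at least $1-2e^{-\tau^2/2}$.

**(P2)** [26] Let $g$ be a standard Gaussian vector. A 1-Lipschitz function of $g$ has variance at most 1. If $\mathbb P(g\in A)\ge\frac12$, then $\mathbb P(\mathrm{dist}(g,A)\ge\tau)\le e^{-\tau^2/2}$. For smooth integrable $f$,

$$\mathbb E|f(g)-\mathbb Ef(g)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f(g)\|.$$

**(P3)** [27] A random vector is *associated* if any two bounded coordinatewise nondecreasing functions of it have nonnegative covariance. Nondecreasing functions of independent variables are associated, and association is preserved under weak limits.

**(P4)** [28] Let $N\ge n+d$, and let $Z_0$ be $\sqrt N$ times the $n\times d$ corner of a Haar orthogonal $N\times N$ matrix. Its density is proportional to $\det(NI_d-Z^\top Z)^{(N-n-d-1)/2}$ on $\{\|Z\|^2<N\}$. It has the law of the first $n$ rows of $\sqrt N\,G(G^\top G)^{-1/2}$, where $G$ is $N\times d$.

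**(P5)** [19], [29] Let $A$ be a $q\times m$ real ($\beta=1$) or quaternion ($\beta=4$) matrix, $q\ge m$. On functions of the eigenvalues $\mu_j$ of $A^*A$, wherever these are distinct,

$$\tfrac12\Delta=\sum_j2\mu_j\partial_j^2+\beta\sum_j\Big(q-m+1+\sum_{k\ne j}\frac{2\mu_j}{\mu_j-\mu_k}\Big)\partial_j .$$

For a quaternion Brownian motion, the $\mu_j$ are distinct and positive at all positive times, and they solve the corresponding stochastic differential equation.

### B. Dithered quantization

Let $\mathcal Q_\delta(a)=\delta(\lfloor a/\delta\rfloor+\frac12)$. We consider three quantizers, each applied independently to every entry $a$.

- **(Q1) Random step.** Draw $\delta'=\delta\|g\|$ with $g\sim\mathcal N(0,I_3)$, and $\tau\sim\mathscr U[-\frac{\delta'}2,\frac{\delta'}2]$. Store $\dot a=\mathcal Q_{\delta'}(a+\tau)$. The decoder knows $(\delta',\tau)$ from a shared seed.
- **(Q2) One bit.** Store $\dot a=\mathrm{sign}(a-\tau)$, where $\tau\sim\mathscr U[-\lambda,\lambda]$ is known to the decoder.
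- **(Q3) The quantizer of [1].** Store $\dot a=\mathcal Q_\delta(a+\tau)$, where $\tau$ is a sum of one or two independent $\mathscr U[-\frac\delta2,\frac\delta2]$ variables. The decoder does not know $\tau$.

Since $\mathbb E\|g\|^{-1}<\infty$, a standard prefix code for the integers stores the output of (Q1) in $O(\log(2+\mathbb E|a|/\delta))$ bits on average.

The next lemma converts each output into a Gaussian observation. Part (a) is from [9], [10], and part (b) is a form of Wilson's multishift coupling [8]. A proof is in Appendix A.

**Lemma 1.** *The decoder can produce a variable with the following law.*

*(a) Under (Q1), exactly $\mathcal N(a,\delta^2/4)$.*

*(b) Under (Q2), exactly $\mathcal N(a,2\lambda^2)$, provided that $|a|\le\lambda$.*

*(c) Under (Q3), if $a\sim\mathcal N(a_0,s)$ with $s\ge\delta^2$ known and $a_0$ unknown, a law within $e^{-s/\delta^2}$ of $\mathcal N(a_0,5s)$ in total variation.*

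## III. Dequantization of Multivariate Regression

**Assumption 1.** *The pairs $v_k=(x_k,y_k)\in\mathbb R^d$, $k=1,\dots,N$, are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown element of $\mathcal S=\{\Sigma:\kappa_0I\preceq\Sigma\preceq\kappa_1I\}$ and $0<\kappa_0<\kappa_1$.*

This is model (1) with Gaussian covariates and noise, and $\Theta_0=\Sigma_{xx}^{-1}\Sigma_{xy}$. Both the covariate covariance and the noise covariance are unknown. We impose no structure on $\Theta_0$, so the results hold under every structure simultaneously.

### A. The regeneration map

By Lemma 1, we must remove Gaussian noise of known covariance. We do so in stages. One stage receives $X\sim\mathcal N^N_\Gamma$ and should output $\mathcal N^n_{\Gamma-D}$, where $D\succeq0$ is known, $\Gamma\succ0$ is unknown, and $D\preceq(1-\rho)\Gamma$. We assume

$$\begin{gathered}0<\varepsilon\le1,\qquad \tfrac12\le\rho<1,\qquad n\ge C_0\varepsilon^{-5}d,\\ (1+\tfrac34\varepsilon)n\le\rho^2N\le2n,\qquad n-d\text{ odd},\qquad N\text{ even},\end{gathered}\tag{2}$$

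where $C_0$ is a sufficiently large universal constant. Set

$$m=\frac{N-n-d-1}2,\qquad \eta=\frac\varepsilon{100},\qquad \nu=\frac{\varepsilon^2}{2000},\qquad t=1-\rho+\eta,$$

and $L_j(s)=n(1-s+j\nu)$. Then $m$ is a positive integer, and $0.49n\le L_j(s)\le1.01n$ for $0\le s\le t$ and $0\le j\le8$. By the choice of $C_0$, the quantity $\nu^2n$ exceeds any required multiple of $d\log(2/\nu)+\log n$. In particular, factors $n^C$ can be absorbed into $e^{-c\nu^2n}$.

To motivate the construction, let $\widehat\Gamma=X^\top X/N$ and take $Z_0$ from (P4). Then $Z_0\widehat\Gamma^{1/2}$ has law $\mathcal N^n_\Gamma$. If we could write $Z_0=Z+\sqrt t\,G$, this sample would contain Gaussian noise with row covariance $t\widehat\Gamma$, and we could leave out the part $D$. No such decomposition exists, because $Z_0$ is bounded. However, its density is a polynomial on its support, and the heat equation can be solved backwards on polynomials.

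Accordingly, let $h_0(Z)\propto\det(NI-Z^\top Z)^m$ be the polynomial on $\mathbb R^{n\times d}$ that equals the density of $Z_0$ on $\{\|Z\|^2<N\}$. Define

$$h_s=e^{-s\Delta/2}h_0,$$

where the exponential series terminates. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, and put

$$\chi_s(Z)=\varphi\Big(\mathrm{tr}\big[(Z^\top Z/L_3(s))^n\big]\Big).$$

This cutoff equals 1 if $\|Z\|^2\le L_2(s)$ and 0 if $\|Z\|^2\ge L_4(s)$. Its partial derivatives of order at most three in $(s,Z)$ are bounded by $n^C$.

The map draws $Z$, independently of the data, with density proportional to $h_t\chi_t$, and returns

$$Y=Z\,\widehat\Gamma^{1/2}+G\,(t\widehat\Gamma-D)^{1/2}.\tag{3}$$

It returns $0$ if $t\widehat\Gamma-D$ is not positive semidefinite.

### B. Removing Gaussian noise

Two lemmas show that $h_t\chi_t$ is nearly a probability density. The first is the core of the argument and is proved in Appendix B.

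**Lemma 2** (Positivity). *Under (2), $h_s(Z)>0$ whenever $0\le s\le t$ and $\|Z\|^2\le L_5(s)$.*

**Lemma 3** (Mass). *Under (2), let $\mathcal A_s=\{Z:L_2(s)\le\|Z\|^2\le L_4(s)\}$. For $0\le s\le t$,*

$$\int_{\mathcal A_s}h_s\le e^{-c\nu^2n},\qquad\Big|\int h_s\chi_s-1\Big|\le e^{-c\nu^2n}.$$

*Proof.* By (P1) and (P4), $\mathbb P(\|Z_0\|^2\ge L_1(0))\le e^{-c\nu^2n}$. Let $B_r$ be a standard Brownian motion in $\mathbb R^{n\times d}$. Since $\partial_sh_s=-\frac12\Delta h_s$, the process $h_r(Z+B_r)$ is a martingale. Stop it when $\|Z+B_r\|^2$ reaches $L_5(r)$, where it is positive by Lemma 2. For $\|Z\|^2<L_5(0)$ this gives

$$h_0(Z)\ge\mathbb E\big[h_s(Z+B_s);\ \|Z+B_r\|^2<L_5(r)\text{ for all }r\le s\big].$$

Integrate over $L_1(0)\le\|Z\|^2<L_5(0)$. Brownian motion is reversible with respect to Lebesgue measure, so we obtain $e^{-c\nu^2n}\ge\int h_s(Z)P(Z)\,dZ$, where

$$P(Z)=\mathbb P\big(\|Z+B_r\|^2<L_5(s-r)\text{ for all }r\le s,\ \ \|Z+B_s\|^2\ge L_1(0)\big).$$

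The integrand is nonnegative, because $P(Z)=0$ unless $\|Z\|^2<L_5(s)$.

For $Z\in\mathcal A_s$, the matrix martingale $M_r=(Z+B_r)^\top(Z+B_r)-Z^\top Z-nrI$ satisfies $\mathbb E\|M_1\|\le C\sqrt{nd}$ by (P1). By Doob's inequality, $\sup_{r\le1}\|M_r\|<\nu n$ with probability at least $\frac12$. That event implies the event defining $P(Z)$. Hence $P\ge\frac12$ on $\mathcal A_s$, which proves the first bound.

The second bound holds at $s=0$. Moreover,

$$\frac d{ds}\int h_s\chi_s=\int h_s\big(\partial_s\chi_s-\tfrac12\Delta\chi_s\big),$$

and the last factor is bounded by $n^C$ and supported in $\mathcal A_s$. The first bound therefore implies the second. ∎

**Theorem 1** (Noise removal). *Let $\varepsilon\in(0,1]$, $\alpha>0$, $u\ge1$ and $D\succeq0$. Suppose that*

$$N\ge(1+\varepsilon)(1+\alpha)^2\max\{n,\ C\varepsilon^{-5}(d+u)\}.\tag{4}$$

*Then there is a kernel $\mathsf K$, not depending on $\Sigma$, such that*

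$$\mathrm{TV}\big(\mathsf K\,\mathcal N^N_{\Sigma+D},\ \mathcal N^n_\Sigma\big)\le e^{-u}\qquad\text{for every }\Sigma\succ0\text{ with }D\preceq\alpha\Sigma .$$

*Proof.* Steps 1–3 show that, under (2), the law of (3) is within $e^{-c\varepsilon^4n}$ of $\mathcal N^n_{\Gamma-D}$. Step 4 composes the stages.

*Step 1. Reduce to the isotropic case.*

The law of $Z$ is invariant under right multiplication by orthogonal matrices. Hence $\widehat\Gamma^{1/2}$ in (3) may be replaced by any square matrix $R$, independent of $Z$, with $R^\top R=\widehat\Gamma$. It follows that $Y\Gamma^{-1/2}$ has the law of the output for the pair $(I,\Gamma^{-1/2}D\Gamma^{-1/2})$. So assume $\Gamma=I$ and $D\preceq\sigma I$, where $\sigma=1-\rho$.

Take $R=O\widehat\Gamma^{1/2}$ with $O$ an independent Haar orthogonal matrix. By the Wishart density, $R$ has density

$$\varpi(R)\propto|\det R|^{N-d}e^{-N\|R\|_F^2/2}.$$

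On the event $tR^\top R\succ\sigma I$, the output has the conditional law of

$$Y_0=ZR+G\,(tR^\top R-\sigma I)^{1/2}$$

plus independent noise with law $\mathcal N^n_{\sigma I-D}$. It suffices to show that the law of $Y_0$, restricted to this event, is close to $\mathcal N^n_{\rho I}$.

Let $k(Y\mid Z,R)$ be the conditional density of $Y_0$. Put

$$\chi(Z,R)=\chi_t(Z)\,\varphi\Big(\mathrm{tr}\big[(2(R^\top R-I)/\eta)^{2n}\big]\Big).$$

The second factor equals 1 if $\|R^\top R-I\|\le\eta/4$, which fails with probability at most $e^{-c\eta^2n}$ by (P1). It vanishes if $\|R^\top R-I\|\ge\eta$. On the support of $\chi$ we thus have $tR^\top R-\sigma I\succeq0.49\eta I$. Define

$$\psi(Y)=\iint h_t(Z)\,\varpi(R)\,\chi(Z,R)\,k(Y\mid Z,R)\,dZ\,dR .$$

By Lemmas 2 and 3, $\psi$ is within $e^{-c\nu^2n}$ in $L^1$ of the restricted law of $Y_0$, and $|\int\psi-1|\le e^{-c\nu^2n}$. We will show that $\psi$ nearly satisfies the equation $\rho\nabla\psi+Y\psi=0$, which characterizes $\mathcal N^n_{\rho I}$.

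*Step 2. Derive two exact identities.*

Fix a coordinate matrix $E=e_ie_j^\top\in\mathbb R^{n\times d}$. For invertible $R$, consider the vector field $V=(V_Z,V_R)$ with

$$V_Z=(I_n-ZZ^\top/N)\,ER^{-1},\qquad V_R=Z^\top E/N .$$

It translates the product $ZR$, since $V_ZR+ZV_R=E$. Write $\xi=\langle Z,ER^{-1}\rangle/N$. Direct differentiation gives

$$\begin{aligned}\mathrm{div}_ZV_Z&=-(n+1)\xi,&\langle V_Z,\nabla h_0\rangle&=-2m\,\xi\,h_0,\\ \mathrm{div}_RV_R&=0,&\langle V_R,\nabla\varpi\rangle&=\big((N-d)\xi-(ZR)_{ij}\big)\varpi.\end{aligned}$$

Since $2m+n+1=N-d$, we get $\mathrm{div}(h_0\varpi V)=-(ZR)_{ij}h_0\varpi$. Thus the operator $\mathcal D=V\cdot\nabla-(ZR)_{ij}$ satisfies $\mathcal D^*(h_0\varpi)=0$, where $*$ denotes the formal adjoint.

Let $H=e^{t\Delta_Z/2}$ be the heat operator in $Z$. It commutes with derivatives, and $H(Z_{ab}f)=(Z_{ab}+t\partial_{Z_{ab}})Hf$. Let $\mathcal D_t$ be obtained from $\mathcal D$ by replacing each $Z_{ab}$ in its coefficients by $Z_{ab}+t\partial_{Z_{ab}}$. This operator has order at most three, and

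$$\mathcal D_tH=H\mathcal D,\qquad H\mathcal D_t^*=\mathcal D^*H.$$

Since $Hh_t=h_0$ and $H$ is injective on polynomials in $Z$,

$$\mathcal D_t^*(h_t\varpi)=0.\tag{5}$$

Next let $f_T=e^{\mathrm i\langle T,ZR\rangle}$. The characteristic function of $k$ is $\hat k(T)=e^{\sigma\|T\|_F^2/2}Hf_T$. Because $V$ translates $ZR$ by $E$, we have $\mathcal Df_T=\mathrm i(T_{ij}+\partial_{T_{ij}})f_T$. Therefore $\mathcal D_t\hat k=\mathrm i(\rho T_{ij}+\partial_{T_{ij}})\hat k$. Fourier inversion gives

$$\mathcal D_tk=-(\rho\,\partial_{Y_{ij}}+Y_{ij})\,k.\tag{6}$$

*Step 3. Bound the effect of the cutoff.*

The function $\chi k$ has compact support in $(Z,R)$, so (5) gives $\iint h_t\varpi\,\mathcal D_t(\chi k)=0$. Together with (6), this yields

$$(\rho\,\partial_{Y_{ij}}+Y_{ij})\psi=\iint h_t\varpi\,\big[\mathcal D_t(\chi k)-\chi\mathcal D_tk\big].$$

The bracket is a sum of at most $n^C$ terms. Each is the product of a coefficient, a derivative of $\chi$ of order one to three, and a derivative of $k$ in $(Z,R)$ of order at most two. The first two factors are bounded by $n^C$. The third has $L^1(dY)$ norm at most $n^C$, since the covariance of $k$ is at least $0.49\eta I\succeq I/n$.

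Derivatives of $\chi$ vanish unless $\|Z\|^2\le L_4(t)$ and, in addition, $Z\in\mathcal A_t$ or $\|R^\top R-I\|\ge\eta/4$. On this set $h_t\varpi$ is nonnegative by Lemma 2, and its integral is at most $e^{-c\nu^2n}$ by Lemma 3 and (P1). Summing over $(i,j)$,

$$\int\|\rho\nabla\psi+Y\psi\|_F\,dY\le n^Ce^{-c\nu^2n}.$$

Let $\phi$ be the density of $\mathcal N^n_{\rho I}$. Then $\phi\nabla(\psi/\phi)=\nabla\psi+Y\psi/\rho$. The last inequality in (P2), applied to $\psi/\phi$, gives $\|\psi-(\int\psi)\phi\|_{L^1}\le n^Ce^{-c\nu^2n}$. This proves the claim for one stage.

*Step 4. Compose the stages.*

The parity conditions and the upper bound on $N$ in (2) can be met by producing one surplus row and discarding some input rows. Hence one stage has error at most $e^{-c\varepsilon^4n}$ whenever

$$\tfrac12\le\rho<1,\qquad n\ge C_0\varepsilon^{-5}d,\qquad N\ge(1+\varepsilon)n/\rho^2.\tag{7}$$

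Return to the notation of the theorem. Let $J=\lceil\log_2(1+\alpha)\rceil$ and $\rho=(1+\alpha)^{-1/J}$. Then $\rho\ge\frac12$, and $\rho^2\le\frac12$ if $J\ge2$. Set $\Gamma_j=\Sigma+(\rho^{-j}-1)D/\alpha$, so that $\Gamma_0=\Sigma$ and $\Gamma_J=\Sigma+D$. The differences are known matrices, and

$$\Gamma_j-\Gamma_{j-1}=(1-\rho)\rho^{-j}D/\alpha\preceq(1-\rho)\Gamma_j .$$

Let $n_0$ be the integer part of the maximum in (4). Put $\varepsilon_j=2^{-j/10}\varepsilon/50$ and $n_j=\lceil(1+\varepsilon_j)n_{j-1}/\rho^2\rceil$. Since $n_{j-1}\ge2^{j-1}n_0$ for $j\le J$, condition (7) holds for the stage from $\mathcal N^{n_j}_{\Gamma_j}$ to $\mathcal N^{n_{j-1}}_{\Gamma_{j-1}}$, with $\varepsilon_j$ in place of $\varepsilon$. Also,

$$n_J\le(1+\alpha)^2n_0\prod_j(1+2\varepsilon_j)\le(1+\varepsilon)(1+\alpha)^2n_0\le N.$$

Apply the stages for $j=J,\dots,1$ and keep $n$ rows. The total error is at most $\sum_{j\ge1}\exp(-c\,\varepsilon^42^{3j/5}n_0)\le e^{-u}$, provided that $C$ in (4) is large enough. ∎

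**Remark 1** (Optimality of the constant). Take $D=\alpha I$, and compare $\Sigma=I$ with $\Sigma=I+n^{-1/2}e_1e_1^\top$. Let $n\to\infty$ with $N/((1+\alpha)^2n)\to r$, and let $\Phi$ be the standard normal distribution function. By the central limit theorem for the log-likelihood ratio, the distance between the two noisy laws tends to $2\Phi(\sqrt{r/8})-1$. For the two clean laws it tends to $2\Phi(\sqrt{1/8})-1$. A kernel with vanishing error therefore requires $r\ge1$.

### C. Quantized data

**Theorem 2** (Dequantization). *Under Assumption 1, let $\varepsilon\in(0,1]$ and $u\ge1$. Quantize every entry in one of the following ways.*

*(a) Use (Q1) with any $\delta>0$, and set $\alpha=\delta^2/(4\kappa_0)$.*

*(b) Use (Q2) with $\lambda^2\ge2\kappa_1(u+\log(2Nd))$, and set $\alpha=2\lambda^2/\kappa_0$.*

*(c) Use (Q3) with $s:=\delta^2(u+\log(Nd))\le\kappa_0$, and set $\alpha=4s/\kappa_0$.*

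*If (4) holds, then a kernel not depending on $\Sigma$ maps the decoder's observations to a matrix whose law is within $2e^{-u}$ of $\mathcal N^n_\Sigma$, for every $\Sigma\in\mathcal S$.*

*Proof.* Apply Lemma 1 to each entry. We claim that the result is within $e^{-u}$ of $\mathcal N^N_{\Sigma+\alpha\kappa_0I}$. In (a) it has exactly this law. In (b), all entries lie in $[-\lambda,\lambda]$ with probability at least $1-e^{-u}$. In (c), write $v_k$ as a $\mathcal N(0,\Sigma-sI)$ vector plus independent $\mathcal N(0,sI)$ noise, condition on the first summand, and add the $Nd$ errors. Now apply Theorem 1 with $D=\alpha\kappa_0I$. ∎

Composing this kernel with an arbitrary procedure gives the following.

**Corollary 1.** *In the setting of Theorem 2, consider any loss with values in $[0,1]$. For every procedure based on $n$ full-precision samples, there is one based on $N$ quantized samples whose risk differs by at most $2e^{-u}$ at every $\Sigma\in\mathcal S$. In particular, over any subset of $\mathcal S$, the minimax risks satisfy*

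$$\mathcal R_{\rm full}(N)\le\mathcal R_{\rm quantized}(N)\le\mathcal R_{\rm full}(n)+2e^{-u}.$$

**Remark 2** (Consequences). Regard $\kappa_0$ and $\kappa_1$ as constants. Applying the nuclear-norm Lasso [30] to the regenerated sample gives Frobenius error $O((1+\delta^2)\sqrt{rd/N})$ for rank $r$ under (Q1), which is the rate found in [1]. Under (Q2) it gives $O(\log(Nd)\sqrt{rd/N})$ from one bit per entry of both covariates and responses. Guarantees for joint rank and variable selection [31] transfer in the same way. So do exact distributional results: classical confidence intervals for entries of $\Theta_0$, and the tests of Wilks and Roy, keep their levels up to $2e^{-u}$ even when $d$ is proportional to $N$.

**Remark 3** (Scope). The results of [1] allow sub-Gaussian data and any step size without shared randomness, so Theorem 2 does not contain them. The matrix $Z$ in (3) does not depend on the data and can be drawn in advance. Given $Z$, each stage needs only matrix products and two square roots. We do not analyse the cost of drawing $Z$.

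## IV. Optimal Dequantization with $b$ Bits per Entry

We now allow arbitrary quantizers. A *$b$-bit scheme* has a shared seed $\omega$, independent of the data. Sample $k$ is encoded as a message $M_k=q_k(v_k,M_1,\dots,M_{k-1},\omega)$ in an alphabet of size at most $2^{bd}$. The decoder outputs an $n\times d$ matrix as a function of the messages and $\omega$. This covers vector quantization and arbitrary sequential feedback. Define

$$\mathcal E_b(N,n,d)=\inf_{\text{schemes}}\ \sup_{\Sigma\in\mathcal S}\ \mathrm{TV}\big(\text{law of the output},\ \mathcal N^n_\Sigma\big).$$

**Theorem 3** (Exchange rate). *Fix $b>0$ and $0<\kappa_0<\kappa_1$. Let $d\to\infty$, with $N$ and $n$ depending on $d$.*

*(a) (Achievability). If $N/d\to\infty$, $\log N=o(d)$ and $\limsup n/N<(1-4^{-b})^2$, then $\mathcal E_b(N,n,d)\to0$. One round of feedback suffices. No feedback is needed if*

$$\limsup\frac nN<\Big(1+\frac{\kappa_1}{\kappa_0(4^b-1)}\Big)^{-2}.$$

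*(b) (Converse). If $N/d\to\infty$ and $\liminf n/N>(1-4^{-b})^2$, then $\liminf\mathcal E_b(N,n,d)>0$.*

*(c) (Dimension threshold). There is $c_*=c_*(b,\kappa_1/\kappa_0)>0$ such that $N\le c_*d$ implies $\liminf\mathcal E_b(N,1,d)>0$. This remains true if $\mathcal S$ is restricted to models with $\mathrm{rank}(\Theta_0)\le1$.*

The proof is in Appendix C.

**Remark 4** (Sample sizes below the dimension). Part (c) bears on the last question of [1]. Particular structured estimators may succeed when $N\ll d$. In that regime, however, no quantizer with a bounded number of bits per entry preserves every decision problem, even relative to a single full-precision sample.

## V. Conclusions

For Gaussian multivariate regression with $N\gtrsim d$, dithered quantization with a random step costs no more than discarding a fixed fraction of the sample, whatever the task. With $b$ bits per entry and $d\ll N\le e^{o(d)}$, the best fraction that can be retained is asymptotically $(1-4^{-b})^2$. It remains open whether the logarithms in Theorem 2(b) and (c) can be removed, and whether feedback is needed to reach the optimal fraction.

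## Appendix

### A. The proof of Lemma 1

(a) Given $a$ and $\delta'$, the variable $\dot a-\tau-a$ is uniform on $[-\frac{\delta'}2,\frac{\delta'}2]$. One coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\dot a-\tau$ has the law of $a+\delta g_1/2$.

(b) Let $s=2\lambda^2$ and

$$r(z)=\gamma_s(z+\lambda)+\gamma_s(z-\lambda)-\max_{|\tau|\le\lambda}\gamma_s(z-\tau).$$

Clearly $r(z)\ge0$ for $|z|\ge\lambda$. For $|z|\le\lambda$, the AM–GM inequality gives $r(z)\ge(2e^{-1/2}-1)\gamma_s(0)>0$. The decoder draws $z$ from

$$2\lambda\,\big[\dot a\,\partial_\tau\gamma_s(z-\tau)\big]_++r(z).\tag{8}$$

Since $\tau\mapsto\gamma_s(z-\tau)$ is unimodal, the average of (8) over $\tau$ is

$$\int_{-\lambda}^a\partial_\tau\gamma_s(z-\tau)\,d\tau+\int_{-\lambda}^\lambda[-\partial_\tau\gamma_s(z-\tau)]_+\,d\tau+r(z)=\gamma_s(z-a).$$

The integral of (8) in $z$ does not depend on $(\dot a,\tau)$. It therefore equals 1, and (8) is a probability density.

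(c) Let $U\sim\mathscr U[-\frac\delta2,\frac\delta2]$ be independent of $\tau$, and put $S=\tau+U$. For $k\in\delta(\mathbb Z+\frac12)$ we have $\mathbb P(\dot a=k)=\delta\,\mathbb E\gamma_s(k-a_0-S)$. After adding $\mathcal N(0,s)$ noise, the density at $z$ is

$$\mathbb E\Big[\gamma_{2s}(z-a_0-S)\cdot\delta\sum_k\gamma_{s/2}\Big(k-\frac{z+a_0+S}2\Big)\Big].$$

By Poisson summation, the second factor is within $3e^{-\pi^2s/\delta^2}$ of 1. Up to this error, we hold $a_0+\mathcal N(0,2s)$ plus two or three independent copies of $U$.

We next complete each copy of $U$ to a Gaussian. Let $f(z)=-\delta\sum_{j\ge0}\gamma_s'(z+(j+\frac12)\delta)$. Then $f\ge0$ on $[0,\infty)$, and telescoping gives $\mathbb Ef(z+U)=\gamma_s(z)$. Poisson summation also gives

$$|f(z)-f(-z)|=\Big|\delta\sum_{j\in\mathbb Z}\gamma_s'\big(z+(j+\tfrac12)\delta\big)\Big|\le13\,\delta^{-1}e^{-2\pi^2s/\delta^2}.$$

Thus $\mathbb Ef(|z+U|)$ equals $\gamma_s(z)$ for $|z|\ge\delta/2$, and differs from it by at most this bound elsewhere. If $U'$ has density proportional to $f(|z|)$, then $U+U'$ is within $13e^{-2\pi^2s/\delta^2}$ of $\mathcal N(0,s)$.

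Add one copy of $U'$ for each copy of $U$, and one more $\mathcal N(0,s)$ variable if there are only two. The errors sum to less than $e^{-s/\delta^2}$. ∎

### B. The proof of Lemma 2

Let $q=m+(n-d-1)/2$. Let $\Xi_s$ be a $q\times m$ quaternion matrix with $\Xi_0^*\Xi_0=NI_m$, whose real coordinates are independent Brownian motions with variance $s/2$ at time $s$. Let $\mu_1(s)\le\dots\le\mu_m(s)$ be the eigenvalues of $\Xi_s^*\Xi_s$. By (P5), the generator $\frac14\Delta_\Xi$ acts on functions of $\mu$ as

$$\mathcal L=\sum_j\mu_j\partial_j^2+\sum_j\Big(n-d+1+\sum_{k\ne j}\frac{4\mu_j}{\mu_j-\mu_k}\Big)\partial_j.\tag{9}$$

*Step 1. Represent the backward flow as an expectation.*

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Z^\top Z$, and let $F=\prod_{i,j}(\mu_j-\lambda_i)$. This is a polynomial in the entries of $Z$ and $\Xi$. With $a_{ij}=(\mu_j-\lambda_i)^{-1}$,

$$\frac{\lambda_ia_{ij}-\lambda_{i'}a_{i'j}}{\lambda_i-\lambda_{i'}}=\mu_ja_{ij}a_{i'j},\qquad\frac{\mu_ja_{ij}-\mu_ka_{ik}}{\mu_j-\mu_k}=-\lambda_ia_{ij}a_{ik}.$$

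Symmetrizing the drift terms in (P5) and (9) therefore gives

$$\frac{\Delta_ZF}{2F}=2\sum_i\sum_{j\ne k}\lambda_ia_{ij}a_{ik}-\sum_j\sum_{i\ne i'}\mu_ja_{ij}a_{i'j}-(n-d+1)\sum_{i,j}a_{ij}=-\frac{\mathcal LF}F,$$

where sums over unequal indices run over ordered pairs. This holds on a dense set, so $-\frac12\Delta_ZF=\frac14\Delta_\Xi F$ as polynomials. The two Laplacians commute, and hence $e^{-s\Delta_Z/2}F=e^{s\Delta_\Xi/4}F$. Evaluating at $\Xi_0$ gives, up to a positive constant factor,

$$h_s(Z)=\mathbb E\prod_{i,j}\big(\mu_j(s)-\lambda_i\big).\tag{10}$$

*Step 2. Show that $\mu(s)$ is associated.*

By (P3) and continuity in $\Xi_0$, it suffices to prove this for starting points with distinct positive eigenvalues. The vector with entries $w_j=\sqrt{\mu_j}$ stays in the convex chamber $\{0<w_1<\dots<w_m\}$. It solves $dw=dB/\sqrt2-\nabla\Psi(w)\,ds$, where $B$ is a standard Brownian motion in $\mathbb R^m$ and

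$$\Psi(w)=-\frac{2(n-d)+1}4\sum_j\log w_j-\sum_{j<k}\log(w_k^2-w_j^2).$$

Replace $B$ by its piecewise linear interpolation on a grid. The resulting ordinary differential equation has a global solution in the chamber. Indeed, $\langle w,\nabla\Psi\rangle$ is constant, so $w$ is bounded on bounded time intervals. Also $\frac d{ds}\Psi(w)\le\|\dot B\|^2/8$, so $w$ cannot approach the boundary.

For $k\ne j$ we have $-\partial_k\partial_j\Psi=4w_jw_k/(w_j^2-w_k^2)^2\ge0$. The Kamke–Müller comparison theorem [32, Ch. 3] states that, on a convex domain, solutions of a system with nonnegative off-diagonal Jacobian are monotone in the initial value and in an additive forcing. The solution at time $s$ is thus a nondecreasing function of the independent increments of $B$, and is associated by (P3).

Almost surely, the true path on $[0,s]$ lies in a compact subset of the chamber, near which $\nabla\Psi$ is Lipschitz. By Gronwall's inequality, the approximations converge to it as the grid is refined. Another use of (P3) proves the claim.

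*Step 3. Bound the smallest eigenvalue from below.*

Let $g_s=\frac1{2(1-\eta-s)}$, so that $\dot g_s=2g_s^2$. Define the soft edge $\ell=\ell(s,\mu)<\mu_1$ by

$$\sum_j\frac1{\mu_j-\ell}=g_s .$$

Write $a_j=(\mu_j-\ell)^{-1}$, $S_r=\sum_ja_j^r$ and $p_j=a_j^2/S_2$. Implicit differentiation gives

$$\partial_s\ell=\frac{2g_s^2}{S_2},\qquad\partial_j\ell=p_j,\qquad\partial_j^2\ell=-\frac2{S_2}\sum_ka_k^3(\mathbf 1_{k=j}-p_j)^2 .$$

Using $\mu_j=\ell+1/a_j$ and symmetrizing,

$$\sum_{j\ne k}\frac{4\mu_jp_j}{\mu_j-\mu_k}=-\frac{2g_s^2}{S_2}+2-4g_s\ell+\frac{4\ell S_3}{S_2}.$$

Since $\mu_j\ge0$, we also have $\sum_j\mu_j(\mathbf 1_{k=j}-p_j)^2\le\mu_k+\ell_++S_3/S_2^2$. Together with $S_3^2\le S_2^3$, this gives

$$\sum_j\mu_j\partial_j^2\ell\ge-\frac{2(\ell+\ell_+)S_3}{S_2}-4\ge-\frac{4\ell S_3}{S_2}-6 .$$

The last step uses that $a_j\le1/|\ell|$ when $\ell<0$. Adding the terms,

$$(\partial_s+\mathcal L)\ell\ge n-d-3-4g_s\ell .$$

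Apply Itô's formula, starting at a positive time that then tends to zero. The martingale term has mean zero because $0\le p_j\le1$. Hence $\mathbb E\ell$ dominates every solution of $\dot\zeta=n-d-3-4g_s\zeta$ that starts below the initial value $\ell=N\eta+(1-\eta)(n+d+1)$. One such solution is

$$\zeta(s)=(n-d-3)(1-\eta-s)+N\eta\Big(1-\frac s{1-\eta}\Big)^2 .$$

For $s\le t$, condition (2) gives $N(1-\eta-s)^2\ge N(\rho-2\eta)^2\ge(1+0.6\varepsilon)n$. Since $0.6\eta\varepsilon=12\nu$,

$$\mathbb E\mu_1(s)\ge\zeta(s)\ge n(1-s)+12\nu n-(d+3)\ge L_8(s).$$

*Step 4. Conclude the proof.*

Fix $s$ and omit it from the notation. Consecutive values of $\sqrt{L_j}$ differ by at least $\nu\sqrt n/3\ge2$. The smallest singular value $\sqrt{\mu_1}$ is 1-Lipschitz in $\Xi$, so its variance is at most 1. Its median is therefore at least $\sqrt{L_8-1}-1\ge\sqrt{L_7}$.

Let $K=\#\{j:\mu_j<L_6\}$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Thus, if $K\ge k$, then $\Xi$ is at distance at least $\nu\sqrt{kn}/3$ from the set $\{\mu_1\ge L_7\}$. By (P2),

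$$\mathbb P(K\ge k)\le e^{-k\nu^2n/18}.$$

Now let $\|Z\|^2\le L_5$, and define

$$\Omega=\prod_{i,j}\big(\max\{\mu_j,L_6\}-\lambda_i\big)>0,\qquad\Upsilon=2\,(2/\nu)^{dK}\,\mathbf 1_{K\ge1}.$$

If $\mu_j<L_6$, then $|\mu_j-\lambda_i|\le2n\le(2/\nu)(L_6-\lambda_i)$. So $F=\Omega$ when $K=0$, and $|F|\le(2/\nu)^{dK}\Omega$ always. In both cases $F\ge\Omega(1-\Upsilon)$.

The function $\Omega$ is nondecreasing in $\mu$, and $\Upsilon$ is bounded and nonincreasing. Step 2, applied after truncating $\Omega$, gives $\mathbb E[\Omega\Upsilon]\le\mathbb E\Omega\,\mathbb E\Upsilon$. Finally,

$$\mathbb E\Upsilon\le2\sum_{k\ge1}\big((2/\nu)^de^{-\nu^2n/18}\big)^k<1 .$$

Hence $\mathbb EF>0$, and (10) completes the proof. ∎

### C. The proof of Theorem 3

In this proof, constants may depend on the fixed parameters.

**(a)** Fix $s>1/(4^b-1)$. Suppose that a matrix $\Sigma_0\succeq\Sigma$ is known to the encoder and the decoder. We first show that $bd$ bits suffice to produce a vector whose law is within $Ce^{-cd}$ of $\mathcal N(0,\Sigma+s\Sigma_0)$.

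By a linear change of variables, take $\Sigma_0=I$. Choose $b'$ with $\frac12\log_2(1+1/s)<b'<b$. Let $r(z,v)$ be the ratio of the densities of $\mathcal N(v,sI)$ and $\mathcal N(0,(1+s)I)$ at $z$:

$$\log r(z,v)=\frac d2\log\Big(1+\frac1s\Big)-\frac{\|z-v\|^2}{2s}+\frac{\|z\|^2}{2(1+s)}.$$

Let $e(v)$ be the probability that $r(z,v)>2^{b'd}$ when $z\sim\mathcal N(v,sI)$. Since $\Sigma\preceq I$, chi-square concentration gives $\mathbb Ee(v)\le Ce^{-cd}$.

The seed supplies $\lfloor2^{bd}\rfloor$ independent proposals from $\mathcal N(0,(1+s)I)$. The encoder accepts each with probability $2^{-b'd}r\,\mathbf 1\{r\le2^{b'd}\}$ and sends the first accepted index, or index 1 if there is none. Given $v$, an accepted proposal has law $\mathcal N(v,sI)$ conditioned on an event of probability $1-e(v)$. If $e(v)\le\frac12$, the probability of no acceptance is at most $\exp(-c2^{(b-b')d})$. This proves the claim. Since $\log N=o(d)$, the errors over all samples sum to $o(1)$.

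Without feedback, take $\Sigma_0=\kappa_1I$ and apply Theorem 1 with $\alpha=s\kappa_1/\kappa_0$ and $u=d$. Taking $\varepsilon$ small and $s$ close to $1/(4^b-1)$ gives the stated ratio.

With feedback, encode the first $\lceil\sqrt{Nd}\rceil=o(N)$ samples using $\Sigma_0=\kappa_1I$. Let $\widehat\Sigma$ be the sample covariance of the decoded vectors minus $s\kappa_1I$. By (P1), $\|\widehat\Sigma-\Sigma\|\le\varepsilon\kappa_0$ with probability $1-o(1)$, uniformly over $\mathcal S$. Broadcast $\Sigma_0=\widehat\Sigma+\varepsilon\kappa_0I$, which then satisfies $\Sigma\preceq\Sigma_0\preceq(1+2\varepsilon)\Sigma$.

Encode the remaining samples with this $\Sigma_0$. Conditionally on $\Sigma_0$, apply Theorem 1 with $D=s\Sigma_0$, $\alpha=s(1+2\varepsilon)$ and $u=d$. As $\varepsilon\downarrow0$ and $s\downarrow1/(4^b-1)$, the ratio $(1+\varepsilon)^{-1}(1+\alpha)^{-2}$ tends to $(1-4^{-b})^2$.

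**(b)** Rescale so that $\kappa_0<1<\kappa_1$, and put $\rho_b=1-4^{-b}$.

*Step 1. Bound the information in one message.*

Let $g\sim\mathcal N(0,I_d)$, let $M$ be a function of $g$ with at most $2^{bd}$ values, and put $S_M=\mathbb E[gg^\top\mid M]$. Let $P_M$ project onto the top $k=\lceil\sqrt d\,\rceil$ eigenvectors of $S_M$. Then

$$\|S_M\|_F^2\le(\mathrm{tr}\,P_MS_M)^2+(\mathrm{tr}\,S_M)^2/k.$$

Since $\mathbb ES_M=I$, Jensen's inequality gives

$$\mathbb E\|S_M-I\|_F^2\le\mathbb E\|P_Mg\|^4+\mathbb E\|g\|^4/k .$$

For a fixed projection $P$ of rank $k$, the ratio $\|Pg\|^2/\|g\|^2$ has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. It exceeds a fixed $x\in(0,1)$ with probability at most $(1-x)^{d/2}e^{o(d)}$. A union bound over the $2^{bd}$ projections shows that $\|P_Mg\|^2\le x\|g\|^2$ with probability $1-o(1)$, for every $x>\rho_b$. Therefore, uniformly in the quantizer,

$$\mathbb E\|S_M-I\|_F^2\le(\rho_b^2+o(1))\,d^2.\tag{11}$$

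*Step 2. Compare the errors of covariance estimation.*

View $\Sigma$ as a point of the space of symmetric matrices with the Frobenius norm, which has dimension $p=d(d+1)/2$. Given the seed and the past, the score of one message is $\frac12\Sigma^{-1/2}(S_M-I)\Sigma^{-1/2}$, where $g=\Sigma^{-1/2}v_k$. These scores are martingale differences. By (11), when $\|\Sigma-I\|=o(1)$, the trace of the Fisher information of all messages is at most

$$\mathcal I=N(\rho_b^2+o(1))\,d^2/4.$$

Fix a large constant $L$, and let $\tau=\sqrt{Ld/n}$, which tends to zero. Write $\Sigma=I+A$. Give $A$ the centred Gaussian prior with variance $L/n$ per coordinate, multiplied by $\min\{1,(4-\|A\|/\tau)_+\}^2$ and normalized. Under the Gaussian law, this factor equals 1 with probability at least $\frac12$. The prior is supported in $\{\|A\|\le4\tau\}$, and its Fisher information satisfies

$$\mathcal J\le4pn/L+16/\tau^2\le20\,d^2n/L.$$

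By the van Trees inequality [33], every estimator of $\Sigma$ has Bayes mean squared error at least $p^2/(\mathcal I+\mathcal J)$.

Suppose that $\mathcal E_b\to0$ along a subsequence. Estimate $\Sigma$ by projecting the sample covariance of the regenerated data onto the convex set $\{\|\Sigma-I\|\le4\tau\}$. For exact samples, the mean squared error would be at most

$$\frac{(\mathrm{tr}\,\Sigma)^2+\mathrm{tr}\,\Sigma^2}n=(1+o(1))\frac{d^2}n.$$

The loss is bounded by $64Ld^2/n$, so the same bound holds for the regenerated samples. Comparing with the van Trees bound gives

$$(1-o(1))\,n\le(\rho_b^2+o(1))N+80\,n/L.$$

For large $L$, this contradicts $\liminf n/N>\rho_b^2$.

**(c)** Rescale so that $\kappa_0=1$, and let $\theta=\kappa_1-1>0$. Take $\Sigma=I+\theta ee^\top$ with $e$ uniform on the unit sphere. Then $\mathrm{rank}(\Theta_0)\le1$. Let $X$ be the $N\times d$ data matrix, $P$ the projection onto its row space, and $o$ the unit vector in the direction of the output (arbitrary if the output is zero).

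Put $\varepsilon_1=2^{-b-6}$, and let $\varepsilon_2\in(0,\varepsilon_1]$ be chosen below. We can write $X=G+\sqrt\theta\,ge^\top$ with $g\sim\mathcal N(0,I_N)$. By (P1), if $c_*$ is small, then with probability $1-o(1)$,

$$\text{all }N\text{ singular values of }X\text{ lie within }\varepsilon_2\sqrt d\text{ of }\sqrt d.\tag{12}$$

*Step 1. Show that the output is not close to the row space.*

Condition on $e$, the seed and all messages. Then $o$ is fixed, and the rows of $X$ are independent, each being Gaussian conditioned on its quantization cell. With probability at least $1-N2^{-d}$, every one of these cells has measure at least $2^{-(b+1)d}$. Each row then has density at most $(2\pi)^{-d/2}2^{(b+1)d}$.

For independent random vectors in $\mathbb R^d$ with densities $f_k$, the density $f$ of their sum satisfies $\|f\|_\infty^{-2/d}\ge\mathrm e^{-1}\sum_k\|f_k\|_\infty^{-2/d}$ [34]. So for every unit vector $a\in\mathbb R^N$, the density of $X^\top a$ is at most $(\mathrm e/2\pi)^{d/2}2^{(b+1)d}$. A ball of radius $r\sqrt d$ has volume at most $(2\pi\mathrm e)^{d/2}r^d$. Hence, conditionally,

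$$\mathbb P\big(\|X^\top a-\sqrt d\,o\|\le5\varepsilon_1\sqrt d\big)\le(5\mathrm e\,2^{b+1}\varepsilon_1)^d\le2^{-d}.$$

If (12) holds and $\|o-Po\|\le\varepsilon_1$, then this event occurs for some $a$ in a fixed $\varepsilon_1$-net of the unit sphere of $\mathbb R^N$. The net can be chosen with at most $(3/\varepsilon_1)^N$ points. For small $c_*$, a union bound shows that the event

$$\mathcal G=\big\{\text{(12) holds and }\|Po\|^2\le1-\varepsilon_1^2\big\}$$

has probability $1-o(1)$.

*Step 2. Show that the output then misses part of the signal.*

Both $o$ and $\mathcal G$ are determined by $(X,\omega)$. Given $(X,\omega)$, the density of $e$ on the sphere is proportional to $\exp(\frac\beta2\|Xe\|^2)$, where $\beta=\theta/(1+\theta)$. By symmetry, its second-moment matrix is diagonal in an eigenbasis of $X^\top X$.

Let $f$ be a unit eigenvector of $X^\top X$ with eigenvalue $\lambda$. The divergence theorem on the sphere, applied to the tangential part of the field $\langle f,e\rangle f$, gives

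$$d\,\mathbb E[\langle f,e\rangle^2\mid X]=1+\beta\,\mathbb E\big[\langle f,e\rangle^2(\lambda-\|Xe\|^2)\mid X\big]\le1+\beta\lambda\,\mathbb E[\langle f,e\rangle^2\mid X].$$

Under (12), it follows that $d\,\mathbb E[ee^\top\mid X]\preceq I+\theta'P$, where $1+\theta'=(1-\beta(1+\varepsilon_2)^2)^{-1}$. Since $\theta'\to\theta$ as $\varepsilon_2\to0$, we can fix $\varepsilon_2$ so that

$$\mathbb E\big[d\langle o,e\rangle^2\,\mathbf 1_{\mathcal G}\big]\le1+\theta'(1-\varepsilon_1^2)\le1+\theta-\theta\varepsilon_1^2/2 .$$

For a true sample from $\mathcal N(0,\Sigma)$, the statistic $d\langle o,e\rangle^2$ converges in law to $(1+\theta)\chi_1^2$. Choose $L$ with $\mathbb E\min\{L,(1+\theta)\chi_1^2\}\ge1+\theta-\theta\varepsilon_1^2/4$. The expectations of $\min\{L,d\langle o,e\rangle^2\}$ under the output and under a true sample then differ by at least $\theta\varepsilon_1^2/4-o(1)$. Hence, for some $e$, the total variation error is at least $\theta\varepsilon_1^2/(4L)-o(1)$. ∎
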